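\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{On the best possible rate of convergence for a periodic $M_t|M_t|S$ queue with state-dependent catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We consider an underloaded $M_t|M_t|S$ queue with positive analytic periodic intensities, arrival rate proportional to $S$, and catastrophe rates $\zeta_k\xi(t)$. We study its slowest rate of convergence over all sequences $\zeta_k$ with values in a given bounded interval, as $S\to\infty$. Service improves on the rate guaranteed by catastrophes alone, uniformly in $S$, if and only if the load is not constant in time. If the interval shrinks more slowly than any power of $S$, the improvement tends to exactly $1/m$ of the mean service rate, where $m$ is the highest order of a critical point of the periodic fluid limit.

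\section{Introduction}

The standard tool for bounding the rate of convergence of inhomogeneous birth-death models is the logarithmic norm, see \cite{z95,gz04}. A catastrophe rate that does not depend on the state is simply added to the rate of convergence. Zeifman, Korotysheva and Korolev \cite{zkk} considered the $M_t|M_t|S$ queue with state-dependent catastrophe rates $\xi_k(t)=\zeta_k\xi(t)$ and stated bounds in which service and catastrophes still add up; see also \cite{zk}. In their example, with periodic intensities and very large $S$, they name $\mu(t)+\inf_k\xi_k(t)$ as the best possible decay function.

The later papers \cite{z17,z21} prove a bound with decay function $\inf_k\xi_k(t)$ for much more general models. That bound gains nothing from service, and large arrival rates are mentioned in \cite{z17} as a case that needs a new approach. A related question, the sensitivity of stationary distributions to small restart probabilities, is studied in \cite{vs}.

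Here we determine how much of the term $\mu(t)$ can be kept in a large periodic system. For constant load none of it can, even if the $\zeta_k$ are arbitrarily close to each other. For nonconstant load a positive part survives for every bounded range of the $\zeta_k$, with no monotonicity or smoothness in $k$. We find this part exactly when the range shrinks, and show that two-valued sequences attain it. It follows that the additive bounds of \cite{zkk} need a correction, see Remark \ref{rem}.

Let $X(t)$ be the queue-length process with arrival, service and catastrophe rates
\[
\lambda_k(t)=S\lambda(t),\qquad \mu_k(t)=\min(k,S)\mu(t),\qquad \xi_k(t)=\zeta_k\xi(t).
\]
A catastrophe sends the process to $0$. Throughout the paper $\lambda,\mu,\xi$ are fixed positive real-analytic $1$-periodic functions, and the {\it load} $\rho=\lambda/\mu$ satisfies $\rho(t)<1$ for all $t$. A bar denotes the mean over a period. The number $\zeta\ge0$ is fixed, and
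\begin{equation}\label{range}
\zeta\le\zeta_k\le\zeta+K\quad\mbox{for all }k.
\end{equation}

Let $\vp^k(t)$ and $E(t,k)$ be the distribution and the mean of $X(t)$ given $X(0)=k$, and let $\|\cdot\|$ be the $l_1$-norm. The {\it rate of convergence} is
\[
\alpha=\inf_{k\ge1}\ \liminf_{t\to\infty}\Bigl(-\frac1t\ln\|\vp^k(t)-\vp^0(t)\|\Bigr).
\]
Denote by $\alpha_S(K)$ the infimum of $\alpha$ over all sequences satisfying (\ref{range}). This is the best rate that any bound based on (\ref{range}) can give. The bound of \cite{z17,z21} reads $\alpha_S(K)\ge\zeta\bar\xi$.

Let $x(t)$ be the periodic solution of the fluid equation $\dot x=\lambda(t)-\mu(t)x$, and put
\[
m=\sup_t\ \inf\{n\ge1:\ x^{(n)}(t)\ne0\}.
\]
If the load is constant, then $x$ is constant, $m=\infty$ and $1/m=0$. Otherwise $2\le m<\infty$. Our main result, Theorem \ref{t4}, says that for fixed $K>0$
\[
\liminf_{S\to\infty}\alpha_S(K)>\zeta\bar\xi\quad\mbox{if and only if}\quad m<\infty,
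\]
and that for $K_S\to0$ with $K_S=S^{-a+o(1)}$, $a\ge0$,
\[
\lim_{S\to\infty}\alpha_S(K_S)=\zeta\bar\xi+\bar\mu\min\Bigl(1,\ \frac1m+2a\Bigr).
\]

\section{Auxiliary bounds}

Two reductions are used in all proofs. First, subtracting $\zeta$ from every $\zeta_k$ multiplies the difference of two solutions of the forward Kolmogorov system by $\exp(\zeta\int_0^t\xi)$. So we take $\zeta=0$ and write $\zeta_k=Kz(k)$ with $0\le z(k)\le1$, $k\ge0$. Second, we use $\int_0^t\mu$ as the new time. Then $\mu\equiv1$, the arrival rate is $S\rho(t)$, and the period is $\omega=\bar\mu$. The number $m$ does not change, and we write $\xi$ for $\xi/\mu$. Theorems are stated in the original terms.

A {\it window} is a time interval of length at most $\omega$. Constants $C$, and those in $O(\cdot)$, may depend on $\lambda,\mu,\xi,\zeta$ and on the exponents in use. They never depend on $S$, $z$ or the time variables. Constants $C_T$ may also depend on $T$.

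A {\it path} is a solution of $\dot y=\rho-y$ which starts in $[0,1]$, and hence stays there. We have
\[
y(u)=x(u)+ce^{-u},\qquad \dot y(u)=e^{-u}(h(u)-c),
\]
where $h(u)=e^u\dot x(u)$ and $\dot h(u)=e^u\dot\rho(u)$. We call $c$ the {\it label} of $y$. The path that starts from $0$ at time $s$ is denoted by $y_s$. Its label is $-e^sx(s)$.

Let $Y(t)$ be the infinite-server queue with the same arrivals and no catastrophes, and put $P_{s,t}f(k)=E(f(Y(t))\mid Y(s)=k)$. Given $Y(s)=k$, the variable $Y(t)$ is the sum of a binomial variable with parameters $k$ and $q=e^{s-t}$ and an independent Poisson variable $\Pi$ with mean $\Lambda=Sy_s(t)\ge S(1-q)\min\rho$. If $Y(s)$ is Poisson with mean $Sy(s)$, then $Y(t)$ is Poisson with mean $Sy(t)$. We write $\tilde f(v)$ for the mean of $f$ under the Poisson law with mean $Sv$. Put
\[
\sigma=S^{-1/2},\qquad \delta(k,v)=|k/S-v|+\sigma .
\]
The mean of $Y(t)/S$ is $y(t)+q(k/S-y(s))$, and the variance of $Y(t)$ does not exceed its mean. Hence
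\begin{equation}\label{mom}
\bigl(E\,\delta(Y(t),y(t))^2\bigr)^{1/2}\le C\bigl(q\,\delta(k,y(s))+\sigma\bigr).
\end{equation}
Chen's identity $\Lambda Ef(\Pi+1)=E\,\Pi f(\Pi)$ (see \cite{chen}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{shift}
\bigl|E\bigl(f(Y(t)+1)-f(Y(t))\bigr)\bigr|\le\Lambda^{-1/2}\bigl(\operatorname{Var}f(Y(t))\bigr)^{1/2}.
\end{equation}

For a fixed $\beta\in(0,1)$ and a bounded function $f$ consider the seminorms
\[
[f]_v=\sup_{k,l}\frac{|f(k)-f(l)|}{(\delta(k,v)+\delta(l,v))^\beta},\qquad 0\le v\le1 .
\]

\begin{lemma}\label{l1}
For every path $y$ we have $[P_{s,t}f]_{y(s)}\le Ce^{-\beta(t-s)}[f]_{y(t)}$.
\end{lemma}

{\bf Proof.} Let $[f]_{y(t)}=1$ and $\delta=\delta(k,y(s))+\delta(l,y(s))$. By (\ref{mom}),
\[
|P_{s,t}f(k)-P_{s,t}f(l)|\le C(q\delta+\sigma)^\beta .
\]
This is enough if $q\delta\ge\sigma$ or $q\ge1/2$. Otherwise $\Lambda\ge S/C$. For $Y(s)=j$ between $k$ and $l$, (\ref{mom}) gives $\operatorname{Var}f(Y(t))\le C\sigma^{2\beta}$. By (\ref{shift}),
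\[
|P_{s,t}f(j+1)-P_{s,t}f(j)|=q\bigl|E\bigl(f(Y(t)+1)-f(Y(t))\bigr)\bigr|\le Cq\sigma^{1+\beta}.
\]
The sum of at most $S\delta$ such terms is at most $Cq\delta\sigma^{\beta-1}\le C(q\delta)^\beta$. \hfill$\Box$

\medskip

A transient path can have a flatter critical point than $x$ has. We allow for this by a weight. For $m<\infty$ let
\[
\mathcal L=\{\ln|h(u)|:\ \dot\rho(u)=0,\ h(u)\ne0\}.
\]
This set is $\omega$-periodic and has finitely many points per period. For a path with label $c\ne0$ put $d(y)=\min(1,\operatorname{dist}(\ln|c|,\mathcal L))$. Put $d(x)=1$, and put $d\equiv1$ if $m=\infty$. The weight does not change when time is shifted by $\omega$. From now on only paths with $d(y)>0$ are used.

Write $d_s=d(y_s)$. The derivative of $\ln(e^sx(s))$ is $\rho/x$, which is bounded above and away from $0$. Therefore, for every window $I$ and $0\le\theta<1$,
\begin{equation}\label{ds}
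\int_I d_s^{-\theta}\,ds\le C|I|^{1-\theta}.
\end{equation}

The next lemma is the source of the exponent $1/m$.

\begin{lemma}\label{l2}
Let $m<\infty$, $0<\theta\le\nu<1$ and $(m-1)\theta<1-\nu$. Let $G$ be a function on a window $J=[s,s']$ such that $|G|\le A$ and
\begin{equation}\label{G}
\int_I|G(u)-G(u-r)|\,du\le Ar^\theta|I|^{1-\nu}
\end{equation}
whenever $r\ge\sigma$ and the intervals $I$, $I-r$ lie in $J$. Then for every path $y$ and every $k$
\begin{equation}\label{avg}
\Bigl|\int_JG(u)\bigl(P_{s,u}z(k)-\tilde z(y(u))\bigr)du\Bigr|\le CA\Bigl(\frac{\delta(k,y(s))}{d(y)}\Bigr)^{\theta}.
\end{equation}
For $\theta=0$, bound (\ref{avg}) holds for any $m$ and any $|G|\le A$.
\end{lemma}

{\bf Proof.} The last claim is obvious. For the first we may take $A=1$ and $J\subset[0,2\omega]$. Put $\delta=\delta(k,y(s))$, $d=d(y)$ and $\Delta(u)=P_{s,u}z(k)-\tilde z(y(u))$.

{\it Step 1.} Let $Z$ be the piecewise linear function with $Z(j/S)=S^{-1}\sum_{i=1}^jz(i)$. Its Lipschitz constant is at most $1$. For $Y=Y(u)$ with $Y(s)=k$,
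\[
\frac{d}{du}EZ(Y/S)=\dot y\,Ez(Y)+\rho\,E\bigl(z(Y+1)-z(Y)\bigr)+E\bigl((y-Y/S)z(Y)\bigr).
\]
By (\ref{mom}) and (\ref{shift}), the last two terms are $O(\sigma(u-s)^{-1/2}+\delta)$, and $EZ(Y/S)=Z(y)+O(\delta)$. So for any interval $I\subset J$ the integral $\int_I\dot y\,P_{s,u}z(k)\,du$ equals the increment of $Z(y(u))$ over $I$, up to $O(\delta)$. Averaging over a Poisson $k$ with mean $Sy(s)$ gives the same for $\int_I\dot y\,\tilde z(y)\,du$, with error $O(\sigma)$. Hence
\begin{equation}\label{flux}
\Bigl|\int_I\dot y\,\Delta\,du\Bigr|\le C\delta .
\end{equation}

{\it Step 2.} Let $c$ be the label of $y$. We claim that for $0<\eta\le1$
\begin{equation}\label{sub}
|\{u\in J:\ |h(u)-c|\le\eta d\}|\le C\eta^{1/(m-1)}.
\end{equation}
By analyticity, $[0,2\omega]$ splits into finitely many intervals on each of which $|\dot h(u)|$ is comparable to $|u-u_0|^{n-1}$, for an endpoint $u_0$ and an integer $n\ge1$. The part of the set (\ref{sub}) in such an interval has measure at most
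\[
C\int_{|v-c|\le\eta d}|v-h(u_0)|^{1/n-1}\,dv .
\]
If $n=1$ or $h(u_0)=0$, then $n\le m-1$, and this is at most $C\eta^{1/n}$. Otherwise $\ln|h(u_0)|\in\mathcal L$, so $|c-h(u_0)|\ge d/C$, and for small $\eta$ the integral is at most $C\eta$. This proves (\ref{sub}).

{\it Step 3.} Consider the subsets of $J$
\[
J_0=\{|h-c|>d\},\qquad J_j=\{2^{-j}d<|h-c|\le2^{1-j}d\},\quad j\ge1.
\]
They cover $J$ up to finitely many points, and $|J_j|\le C2^{-j/(m-1)}$. Each $J_j$ is a union of at most $C$ intervals $I$ on which $h-c$ is monotone and keeps its sign. On such an $I$ the function $1/\dot y=e^u/(h-c)$ has supremum and variation at most $C2^j/d$. Put $r=2^j\delta/d\ge\sigma$. By (\ref{flux}) and integration by parts, the integral of $\Delta$ over any subinterval of $I$ is $O(r)$. We show that
\begin{equation}\label{piece}
\Bigl|\int_IG\Delta\,du\Bigr|\le Cr^\theta|I|^{1-\nu}.
\end{equation}
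If $|I|\le2r$, this follows from $|G\Delta|\le1$. Otherwise remove from $I$ its initial segment of length $2r$. On the remaining interval $I'$ put $G_r(u)=r^{-1}\int_r^{2r}G(u-v)\,dv$. By (\ref{G}), both $\int_{I'}|G-G_r|$ and $r\int_{I'}|\dot G_r|$ are at most $Cr^\theta|I|^{1-\nu}$. Integration by parts gives
\[
\Bigl|\int_IG\Delta\Bigr|\le2r+\int_{I'}|G-G_r|+Cr\Bigl(1+\int_{I'}|\dot G_r|\Bigr),
\]
and (\ref{piece}) follows because $r\le Cr^\theta|I|^{1-\nu}$. Summing (\ref{piece}), we bound the left side of (\ref{avg}) by
\[
C(\delta/d)^\theta\sum_{j\ge0}2^{j\theta-j(1-\nu)/(m-1)},
\]
and the series converges. \hfill$\Box$

\medskip

For large $K$ we also need a bound that assumes no regularity of $G$. It belongs to the family of trilinear smoothing inequalities of Joly, M\'etivier and Rauch \cite{jmr} and Christ \cite{christ}. Our case has a direct proof, based on the classical orthogonality relation for the affine group.

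\begin{lemma}\label{l3}
Let $m<\infty$. There is $\tau>0$ with the following property. For any $T>0$, any measurable $F,G$ bounded by $1$, any window $J$ and any $0<r\le\omega$,
\[
\int_J\ \sup_{I}\Bigl|\int_IG(u)\bigl(F(y_s(u))-F(y_{s-r}(u))\bigr)du\Bigr|\,ds\le C_Tr^\tau,
\]
where $I$ runs over the subintervals of $[s,s+T]$.
\end{lemma}

{\bf Proof.} We may assume that $r\le1$, $J\subset[0,2\omega]$, and $F=0$ outside $[0,1]$. Put $\varepsilon=r^{1/2}$. Let $F_1$ be the convolution of $F$ with the uniform density on $[0,\varepsilon]$, and let $F_2=F-F_1$. The Lipschitz constant of $F_1$ is at most $2/\varepsilon$, so $F_1$ contributes at most $C_Tr^{1/2}$.

The function $F_2$ is bounded by $2$ and supported in $[0,2]$. Its Fourier transform satisfies $|\hat F_2(\kappa)|^2\le C\varepsilon|\kappa|\,|\hat F(\kappa)|^2$. Put
\[
M(l,v)=\int F_2(p)F_2(e^{-l}p+v)\,dp .
\]
Plancherel's theorem in $v$ gives
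\begin{equation}\label{aff}
\iint M^2\,dv\,dl=C\iint|\hat F_2(\kappa)|^2|\hat F_2(e^{-l}\kappa)|^2\,dl\,d\kappa\le C\int\frac{|\hat F_2(\kappa)|^2}{|\kappa|}\,d\kappa\le C\varepsilon .
\end{equation}
For an interval $I\subset[0,T+2\omega]$ let $A_I(c)=\int_IG(u)F_2(x(u)+ce^{-u})\,du$. Expanding the square, we get
\[
\int A_I^2\,dc\le C_T\iint_{u,\,u+l\in I}|M(l,v(u,l))|\,du\,dl,
\]
where
\[
v(u,l)=x(u+l)-e^{-l}x(u),\qquad \partial_uv=e^{-u-l}\bigl(h(u+l)-h(u)\bigr).
\]
Let $n-1$ be the highest order of a zero of $\dot\rho$; it does not depend on $T$. The splitting used in Step 2 of Lemma \ref{l2} shows that the set $\{|\partial_uv|\le\eta\}$ has area at most $C_T\eta^{1/n}$. For fixed $l$, the rest is covered by at most $C_T/\eta$ intervals in $u$ on which $|\partial_uv|\ge\eta/2$. By (\ref{aff}), the integral of $M^2$ over the rest is at most $C_T\varepsilon/\eta^2$. Taking $\eta=\varepsilon^{1/4}$, we obtain
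\[
\int A_I^2\,dc\le C_T\bigl(\eta^{1/n}+\varepsilon^{1/2}/\eta\bigr)\le C_T\varepsilon^{1/(4n)}.
\]
Now cut $[0,T+2\omega]$ into cells of length at most $\varepsilon^{1/(16n)}$, using $O((T+\omega)\varepsilon^{-1/(16n)})$ of them. Then $\sup_I|A_I|$ is at most $4\varepsilon^{1/(16n)}$ plus the sum of $|A_I|$ over the cells. So its integral over the labels in question is at most $C_T\varepsilon^{1/(16n)}$. The label of $y_s$ is a locally bi-Lipschitz function of $s$, and the lemma follows with $\tau=1/(32n)$. \hfill$\Box$

\section{Ergodicity bounds}

Fix $b>1$ with $b^2\max\rho<1$, and put
\[
U(k)=b^{\,k-S/b},\qquad W(k)=1+U(k)/\sqrt{U(S)} .
\]
Note that $U(S)$ is exponentially large in $S$. We will prove bounds of the form
\begin{equation}\label{main}
\begin{aligned}
\|\vp^k(t)-\vp^0(t)\|&\le CS^{1/2}\,W(k)\,e^{-(\zeta\bar\xi+\gamma\bar\mu)t},\\
|E(t,k)-E(t,0)|&\le CS^{3/2}\,W(k)\,e^{-(\zeta\bar\xi+\gamma\bar\mu)t},
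\end{aligned}
\end{equation}
for all $k$ and $t\ge0$.

Let $Q_{s,t}$ be the transition operators of the infinite-server queue with the same arrival and catastrophe rates as $X$. It is enough to study this queue.

\begin{lemma}\label{l4}
Let $0<\gamma<\gamma'\le1$. Suppose that
\begin{equation}\label{inf}
|Q_{s,t}f(k)-Q_{s,t}f(0)|\le C_0S^{1/2}e^{-\gamma'(t-s)}
\end{equation}
for all $|f|\le1$, $k\le S$ and $s\le t$. Then (\ref{main}) holds for $S\ge S_0$, where $C$ and $S_0$ may depend on $C_0$.
\end{lemma}

{\bf Proof.} Catastrophes only decrease $U$. So the generator $L$ of $X$ satisfies
\[
LU(k)\le(b-1)\bigl(S\rho-\min(k,S)/b\bigr)U(k)\le-SU(k)/C+CS .
\]
Hence, given $X(s)=k$,
\begin{equation}\label{lyap}
\begin{gathered}
EU(X(s+T))\le e^{-ST/C}U(k)+C,\\
\Pr\Bigl\{\max_{[s,s+T]}X\ge S\Bigr\}\le\frac{U(k)+CST}{U(S)} .
\end{gathered}
\end{equation}
Let $1\le T\le\sqrt S$. Then both this probability and $EW(X(s+T))-1$ are at most $Ce^{-S/C}W(k)$. Until it reaches $S$, the process $X$ coincides with the infinite-server queue.

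Put $\|{\bf v}\|_W=\sum W(k)|v_k|$. By (\ref{inf}), the laws of $X(s+T)$ started from $k$ and from $0$ differ in this norm by at most
\[
\bigl(C_0S^{1/2}e^{-\gamma'T}+Ce^{-S/C}\bigr)W(k)\le CS^{1/2}e^{-\gamma'T}W(k).
\]
The last bound also holds for $T\le1$, by (\ref{lyap}). A vector with zero sum equals $\sum v_k({\bf e}_k-{\bf e}_0)$. So the evolution over time $T\le\sqrt S$ multiplies its $W$-norm by at most $CS^{1/2}e^{-\gamma'T}$. For $T=\sqrt S$ and large $S$ this factor is less than $e^{-\gamma T}$. Iteration and the inequalities $W\ge1$, $k\le CSW(k)$ give (\ref{main}). \hfill$\Box$

\begin{theorem}\label{t1}
Let $0<\gamma<\beta<1$ and $0\le\theta\le\beta$, where either $\theta<1/m$ or $\theta=0$. There exist $\varepsilon_0>0$, $C$ and $S_0$ such that (\ref{main}) holds for every sequence satisfying (\ref{range}), provided that $S\ge S_0$ and
\[
KS^{(\beta-\theta)/2}\le\varepsilon_0 .
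\]
\end{theorem}

{\bf Proof.} We may assume $\varepsilon_0\le1$. Fix $\gamma'\in(\gamma,\beta)$, times $s_0<t$, and $|f|\le1$. Put $f_s=Q_{s,t}f$ and $g(s)=f_s(0)$. For $s\le s'\le t$, Duhamel's formula reads
\begin{equation}\label{duh}
f_s=P_{s,s'}f_{s'}+\int_s^{s'}P_{s,u}R_u\,du,\qquad R_u=K\xi(u)\,z\,(g(u)-f_u).
\end{equation}
Let $N$ be the supremum of $e^{\gamma'(t-s)}d(y)^\theta[f_s]_{y(s)}$ over $s\in[s_0,t]$ and all paths $y$. It is finite, since $[f_s]_v\le2\sigma^{-\beta}$.

Take a window $J=[s,s']\subset[s_0,t]$ and a path $y$. Put $A=Ne^{-\gamma'(t-s)}$, $d=d(y)$ and $\phi(u)=\tilde f_u(y(u))$. The definition of $N$, applied to the paths $x$ and $y$, gives for $u\in J$
\begin{align}
|f_u(k)-g(u)|&\le CA(1+k/S),\label{o1}\\
|f_u(k)-\phi(u)|&\le CAd^{-\theta}\delta(k,y(u))^\beta.\label{o2}
\end{align}
By (\ref{o1}) we have $|g-\phi|\le CA$. Averaging (\ref{duh}) over the Poisson law and using (\ref{o1}), we see that $\phi$ has Lipschitz constant at most $CA$. Next apply (\ref{duh}) on $[u-r,u]\subset J$ at the state $0$, and use the definition of $N$ for the path $y_u$. For $r\ge\sigma$ and almost all $u$ this gives
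\[
|g(u-r)-g(u)|\le|P_{u-r,u}f_u(0)-f_u(0)|+CAr\le CAd_u^{-\theta}r^\beta .
\]
In view of (\ref{ds}), Lemma \ref{l2} applies to $G=\xi(g-\phi)$ with $\nu=\theta$ and constant $CA$. Its condition $(m-1)\theta<1-\theta$ is exactly $\theta<1/m$.

Write $R_u=KG(u)z+K\xi(u)z(\phi(u)-f_u)$. Treat the first term by Lemma \ref{l2}, and the second by (\ref{o2}) and (\ref{mom}). Since $\delta^\theta\le\sigma^{\theta-\beta}\delta^\beta$ for $\delta\ge\sigma$, we obtain
\[
d^\theta\Bigl[\int_JP_{s,u}R_u\,du\Bigr]_{y(s)}\le CKA\sigma^{\theta-\beta}\le C\varepsilon_0A .
\]
Now use (\ref{duh}) with $s'=t$, cut $[s,t]$ at the points $s+n\omega$, and apply Lemma \ref{l1} to each term:
\[
d^\theta[f_s]_{y(s)}\le C\sigma^{-\beta}e^{-\beta(t-s)}+C\varepsilon_0N\sum_{n\ge0}e^{-\beta n\omega}e^{-\gamma'(t-s-n\omega)} .
\]
Thus $N\le C\sigma^{-\beta}+C\varepsilon_0N$, and $N\le CS^{1/2}$ for small $\varepsilon_0$. Taking $y=x$ gives (\ref{inf}), and Lemma \ref{l4} completes the proof. \hfill$\Box$

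\medskip

For nonconstant load the restriction on the size of $K$ can be dropped, at the price of a smaller $\gamma$. The last step of the proof is a Doeblin--Fortet argument, arranged as in Hairer and Mattingly \cite{hm}.

\begin{theorem}\label{t2}
Let the load be nonconstant. For every $K>0$ there exist $\gamma>0$, $C$ and $S_0$ such that (\ref{main}) holds for all $S\ge S_0$ and every sequence satisfying (\ref{range}).
\end{theorem}

{\bf Proof.} In this proof constants may depend on $K$. Take $\beta=\min(1/(4m),\tau/2)$, with $\tau$ from Lemma \ref{l3}. Put $V(k)=\max(1,k/S)^\beta$ and
\[
\osc f=\inf_{v}\sup_k\frac{|f(k)-v|}{V(k)},\qquad N_s(f)=\sup_yd(y)^\beta[f]_{y(s)} .
\]
Given $Y(s)=k$, the mean of $Y(t)/S$ is at most $v=\max(1,k/S)$, and its standard deviation is at most $\sigma v$. By Jensen's inequality, $P_{s,t}V\le(1+\sigma)V$ and $P_{s,t}V^2\le2V^2$.

The infinite-server queue with catastrophes can be constructed from $Y$ by thinning an independent Poisson flow of rate $K^*=K\max\xi$, and it never exceeds $Y$. Therefore $Q_{s,t}V\le2V$ and $\osc Q_{s,t}f\le2\osc f$. With probability $p=e^{-K^*(t-s)}$ the flow has no points in $[s,t]$. We condition on this event and its complement, and use Lemma \ref{l1} together with $\osc f\le C[f]_{x(s)}$. This gives
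\begin{equation}\label{doe}
\osc Q_{s,t}f\le(1-p)(1+\sigma)\osc f+Cp\,e^{-\beta(t-s)}N_t(f).
\end{equation}
Our aim is the complementary bound
\begin{equation}\label{ly}
N_{t-T}(Q_{t-T,t}f)\le C(1+T)e^{-\beta T}N_t(f)+C_T\osc f .
\end{equation}
To prove it, let $|f|\le V$. Put $N=N_t(f)$, and $f_s=Q_{s,t}f$, $g(s)=f_s(0)$ for $s\in[t-T,t]$. Then $|f_s|\le2V$ and $|g|\le2$.

{\it Step 1.} Fix $s$, a path $y$ and $Y(s)=k$. Write $\delta=\delta(k,y(s))$, $d=d(y)$ and
\[
H(u)=K\int_s^u\xi(v)z(Y(v))\,dv,\qquad H_0(u)=K\int_s^u\xi(v)\tilde z(y(v))\,dv .
\]
Apply Lemma \ref{l2} with $G=\xi$ and $\theta=\nu=2\beta$ on successive windows. With the Markov property and (\ref{mom}), it gives
\[
|E(H(u)-H_0(u))|\le C_T(\delta/d)^{2\beta}.
\]
Now write $(H(u)-H_0(u))^2$ as twice a double integral over $v<v'$, and condition on $Y(v)$. The last bound, applied from time $v$, and (\ref{mom}) give
\[
E(H(u)-H_0(u))^2\le C_T(\delta/d)^{2\beta}.
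\]
Conditioning on the first catastrophe, we have
\[
f_s(k)=E\bigl(e^{-H(t)}f(Y(t))\bigr)+K\int_s^t\xi(u)g(u)E\bigl(e^{-H(u)}z(Y(u))\bigr)du .
\]
Replace $H$ by $H_0$. For $\delta\le1$ we estimate the error by the Cauchy--Schwarz inequality. For $\delta>1$ we estimate it by $C_TV(k)\le C_T\delta^\beta$. In both cases
\begin{equation}\label{fk}
\begin{aligned}
f_s(k)={}&e^{-H_0(t)}P_{s,t}f(k)+K\int_s^te^{-H_0(u)}\xi(u)g(u)P_{s,u}z(k)\,du\\
&+O\bigl(C_T(\delta/d)^\beta\bigr).
\end{aligned}
\end{equation}

{\it Step 2.} Let $\sigma\le r\le\omega$ and $s-r\ge t-T$. Then $g(s-r)=Ef_s(\Pi)+O(r)$, where $\Pi$ is Poisson with mean $Sy_{s-r}(s)\le Sr$. Apply (\ref{fk}) with the path $y_s$ to $k=\Pi$ and to $k=0$, and subtract. We use Lemma \ref{l1} for the first term. For the integral we use the second mean value theorem, since $e^{-H_0}$ is monotone. The result is
\[
|g(s-r)-g(s)|\le\bigl(Ce^{-\beta(t-s)}N+C_T\bigr)(r/d_s)^\beta+CD(s),
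\]
where
\[
D(s)=\sup_{I\subset[s,t]}\Bigl|\int_I\xi(u)g(u)\bigl(\tilde z(y_{s-r}(u))-\tilde z(y_s(u))\bigr)du\Bigr| .
\]
By Lemma \ref{l3}, for a window $I$,
\[
\int_ID\,ds\le C_T\min(|I|,r^\tau)\le C_Tr^\beta|I|^{1/2}.
\]
Together with (\ref{ds}), this shows that on every window $[s,s']\subset[t-T,t]$ the function $g$ satisfies (\ref{G}) with $\theta=\beta$, $\nu=1/2$ and $A=Ce^{-\beta(t-s)}N+C_T$.

{\it Step 3.} Use (\ref{fk}) with $s=t-T$ and an arbitrary path. The factor $e^{-H_0}\xi$ is bounded and Lipschitz, with constants independent of $T$. Also $(m-1)\beta<1/2$. So Lemma \ref{l2} applies to $G=e^{-H_0}\xi g$ on each window $J_n=[s_n,s_{n+1}]$, where $s_n=\min(s+n\omega,t)$. By Lemmas \ref{l1} and \ref{l2},
\[
d^\beta\Bigl[P_{s,s_n}\int_{J_n}G(u)P_{s_n,u}z\,du\Bigr]_{y(s)}\le Ce^{-\beta(s_n-s)}\bigl(e^{-\beta(t-s_n)}N+C_T\bigr).
\]
There are at most $C(1+T)$ windows. The first term of (\ref{fk}) contributes at most $Ce^{-\beta T}N$, and the error term at most $C_T$. This proves (\ref{ly}).

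{\it Step 4.} Fix $T$ such that the coefficient of $N_t(f)$ in (\ref{ly}) is at most $1/2$. Iterating, we get for $t-s=nT$
\[
N_s(Q_{s,t}f)\le2^{-n}N_t(f)+C_1\osc f,
\]
with $C_1$ independent of $n$. Choose $n\ge2$ such that $Ce^{-\beta nT}\le1/(8C_1)$ for the constant $C$ in (\ref{doe}). Put $p=e^{-K^*nT}$ and $\varepsilon=p/(2C_1)$. If $\sigma\le p/4$, then
\[
\osc Q_{s,t}f+\varepsilon N_s(Q_{s,t}f)\le(1-p/4)\bigl(\osc f+\varepsilon N_t(f)\bigr).
\]
For $|f|\le1$ the last bracket is at most $CS^{1/2}$. Iteration gives (\ref{inf}) with some $\gamma'\in(0,1]$ independent of $S$ and $z$. It remains to apply Lemma \ref{l4}. \hfill$\Box$

\section{Lower bounds}

We now construct sequences for which convergence is slow. The catastrophe rate drops at a level that the fluid limit crosses or touches as slowly as possible. Choose $t_0\ge0$ at which the supremum in the definition of $m$ is attained, and put $\ell=\lfloor Sx(t_0)\rfloor$.

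\begin{theorem}\label{t3}
There exist $C$ and $S_0$ such that the following holds for $S\ge S_0$ and $0<K\le1$. If $\zeta_k=\zeta+K$ for $k\le\ell$ and $\zeta_k=\zeta$ for $k>\ell$, then
\begin{equation}\label{low}
\alpha\le\zeta\bar\xi+\bar\mu\Bigl(1+\frac C{\ln S}\Bigr)\Bigl(\frac1m+\frac{2\ln(C/K)}{\ln S}\Bigr)+CK .
\end{equation}
If $\zeta_k\equiv\zeta$, then $\alpha\le\zeta\bar\xi+\bar\mu$.
\end{theorem}

{\bf Proof.} We pass to tail sums, which is the triangular transformation used in \cite{zkk}. Put $w_k(t)=\sum_{j\ge k}(p^1_j(t)-p^0_j(t))$, so that $w_0=0$. For $k\ge1$,
\begin{equation}\label{tail}
\begin{aligned}
\dot w_k={}&S\rho\,(w_{k-1}-w_k)+\min(k,S)(w_{k+1}-w_k)\\
&+K\xi\,(w_{\ell+1}-w_k){\bf 1}_{\{k\le\ell\}} .
\end{aligned}
\end{equation}
All off-diagonal coefficients are nonnegative, and $w_k(0)={\bf 1}_{\{k=1\}}$. Hence $w_k(t)>0$ for $k\ge1$, $t>0$. Also $w_k\le\|\vp^1-\vp^0\|$.

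Let $X^\circ$ be the $S$-server queue without catastrophes. The vector $({\bf 1}_{\{k\le\ell\}})_{k\ge1}$ consists of the tail sums of ${\bf e}_\ell-{\bf e}_0$. In (\ref{tail}) replace $-K\xi w_k{\bf 1}_{\{k\le\ell\}}$ by the smaller term $-K^*w_k$, where $K^*=K\max\xi$. Variation of constants then gives
\begin{equation}\label{ren}
w_{\ell+1}(t)\ge\int_0^tK\xi(s)e^{-K^*(t-s)}\,\Gamma(s,t)\,w_{\ell+1}(s)\,ds,
\end{equation}
where
\[
\Gamma(s,t)=\Pr\{X^\circ(t)>\ell\mid X^\circ(s)=\ell\}-\Pr\{X^\circ(t)>\ell\mid X^\circ(s)=0\}\ge0 .
\]

Let $A$ be a large constant, and let $T$ be a multiple of $\omega$ with $A\sigma\le e^{-T}\le Ae^\omega\sigma$. Put
\[
J_n=[t_0+nT,\ t_0+nT+\sigma^{1/m}].
\]
On these intervals $|Sx-\ell|\le C\sqrt S$. Take $s\in J_n$, $t\in J_{n+1}$ and $q=e^{s-t}$.

Given $Y(s)=\ell$, the mean of $Y(t)$ is $Sx(t)+q(\ell-Sx(s))=\ell+O(\sqrt S)$, and its variance lies between $S/C$ and $S$. By the Berry--Esseen theorem, $\Pr\{Y(t)>\ell\}\ge c_0$ for large $S$, where $c_0>0$ does not depend on $A$.

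Given $Y(s)=0$, the variable $Y(t)$ is Poisson with mean
\[
Sx(t)-qSx(s)\le\ell+C\sqrt S-A\sqrt S/C .
\]
By Chebyshev's inequality we can fix $A$ so that this variable exceeds $\ell$ with probability at most $c_0/4$.

Since $\ell<S/b$, bound (\ref{lyap}) shows that in both cases $X^\circ$ coincides with $Y$ on $[s,t]$ with probability $1-o(1)$. Hence $\Gamma(s,t)\ge c_0/2$ for large $S$. Integrating (\ref{ren}) over $J_{n+1}$, we obtain
\[
\int_{J_{n+1}}w_{\ell+1}\,dt\ge C^{-1}K\sigma^{1/m}e^{-K^*T}\int_{J_n}w_{\ell+1}\,dt .
\]
So in the new time the rate is at most $K^*+T^{-1}\ln(CK^{-1}\sigma^{-1/m})$. As $T=\frac12\ln S+O(1)$, this is (\ref{low}).

For $K=0$, summation of (\ref{tail}) gives
\[
\frac d{dt}\sum_kw_k=-\sum_{k\le S}w_k\ge-\sum_kw_k,
\]
so $\sum_kw_k\ge e^{-t}$. By (\ref{lyap}), $w_k\le C/U(k)$. Therefore, for every $n$,
\[
e^{-t}\le n\|\vp^1(t)-\vp^0(t)\|+C/U(n).
\]
Taking $n=\lceil2t/\ln b\rceil$ and $t\to\infty$ proves the second claim. \hfill$\Box$

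\begin{theorem}\label{t4}
Under the assumptions of Section 1 the following statements hold.

{\rm(i)} Let $K>0$ be fixed. If the load is constant, then $\alpha_S(K)\to\zeta\bar\xi$ as $S\to\infty$. If it is not, then
\[
\zeta\bar\xi<\liminf_{S\to\infty}\alpha_S(K)\le\limsup_{S\to\infty}\alpha_S(K)\le\zeta\bar\xi+\frac{\bar\mu}m,
\]
and both limits tend to the right-hand side as $K\to0$.

{\rm(ii)} Let $K_S\to0$ and $\ln K_S/\ln S\to-a$, where $0\le a<\infty$. Then
\[
\lim_{S\to\infty}\alpha_S(K_S)=\zeta\bar\xi+\bar\mu\min\Bigl(1,\ \frac1m+2a\Bigr).
\]
\end{theorem}

{\bf Proof.} We always have $\alpha_S(K)\ge\zeta\bar\xi$. The upper bounds in (i) follow from (\ref{low}) with $1/\ln S$ in place of $K$. The strict inequality is Theorem \ref{t2}. The limit as $K\to0$ follows from Theorem \ref{t1} with $\theta=\beta<1/m$.

In (ii) the upper bound is Theorem \ref{t3}. For the lower bound let $0<\gamma<\beta<\min(1,1/m+2a)$. If $\beta<1/m$, take $\theta=\beta$. Otherwise $a>0$, and we can take $\theta<1/m$ (or $\theta=0$ if $m=\infty$) with $\beta-\theta<2a$. In both cases $K_SS^{(\beta-\theta)/2}\to0$, so Theorem \ref{t1} applies. \hfill$\Box$

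\begin{remark}\label{rem}\rm
Theorem 1 of \cite{zkk} with weights $(1+1/S)^k$, and its Theorem 3 with $\varepsilon=1/S$, would give $\alpha_S(K)\ge\bar\mu S/(S+1)-\bar\lambda$ for $\zeta=0$ and every $K$. By Theorem \ref{t4}(i) this is false for constant load and large $S$. The reason is that catastrophes contribute
\[
-\xi_kw_k+\sum_{j>k}(\xi_{j-1}-\xi_j)w_j
\]
to the equation for $w_k$. The sum is missing from the logarithmic norm computed in \cite{zkk}. It vanishes when $\xi_k$ does not depend on $k$.
\end{remark}

\begin{remark}\rm
Theorem \ref{t4} remains true if $\alpha$ is defined through $|E(t,k)-E(t,0)|$. Indeed, (\ref{main}) and (\ref{lyap}) cover the mean, and $E(t,1)-E(t,0)=\sum_kw_k(t)$ in the proof of Theorem \ref{t3}. For fixed $K$ and nonconstant load we do not determine the exact limit of $\alpha_S(K)$.
\end{remark}

\section{Example}

Let $\lambda$ and $\mu$ be trigonometric polynomials of degree at most one that are not proportional. We show that $m=2$. The function $\dot\lambda\mu-\lambda\dot\mu$ is a nonzero trigonometric polynomial of degree at most one. So the only critical points of $\rho$ are its global maximum and minimum. The value $x(t)$ is a weighted mean of past values of $\rho$ and lies strictly between these extremes. But $\dot x=\ddot x=0$ would imply $x=\rho$ and $\dot\rho=0$, which is impossible.

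Thus for such sinusoidal intensities exactly one half of the service rate is guaranteed in the limit $S\to\infty$, $K\to0$. For instance, let $\zeta=1$ and
\[
\lambda(t)=\frac{2+\sin2\pi t}4,\qquad\mu(t)=3+2\cos2\pi t,\qquad\xi(t)=2-\sin2\pi t .
\]
Then $\zeta\bar\xi=2$ and $\bar\mu=3$. For comparison take the arrival function $\mu(t)/6$, which has the same mean and gives constant load. Theorem \ref{t4} gives the following limits of $\alpha_S(K_S)$.

\begin{center}
\begin{tabular}{lcc}
\hline
 & nonconstant load & constant load\\
\hline
$K_S=1/\ln S$ & $7/2$ & $2$\\
$K_S=S^{-1/4}$ & $5$ & $7/2$\\
$K_S=S^{-1/2}$ & $5$ & $5$\\
\hline
\end{tabular}
\end{center}

The bound of \cite{z17,z21} gives $2$ in every case, and the decay function $\mu(t)+\zeta\xi(t)$ has mean $5$. For $K_S=S^{-a}$ the full rate $5$ is attained in the limit exactly when $a\ge1/4$ for the nonconstant load, and exactly when $a\ge1/2$ for the constant one.

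Finally, every integer $m\ge2$ occurs. Take $\mu\equiv1$, $x(t)=\frac12+\varepsilon\sin^m2\pi t$ with small $\varepsilon>0$, and $\lambda=\dot x+x$. So the guaranteed share of the service rate takes each of the values $\frac12,\frac13,\frac14,\dots$

\end{document}
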